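# A Lovász Number Governs the Sample Complexity of Convex Collective Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery of a collection of matrices with shared low rank factors by minimizing the collective atomic norm. Gunasekar, Yamada, Yin and Chang analyzed this estimator on bipartite entity–relationship graphs and left open whether that restriction is needed. We determine its worst-case sample complexity on every graph. Suppose that the factors have rank $R$ and coherence $\mu$, and that each type has $n$ entities, with $n$ polynomially large in the other parameters. Then $\Theta(\mu Rn(\theta+\log n))$ observations per view are necessary and sufficient, where $\theta$ is the largest Lovász number of the complement of a vertex neighbourhood. Joint completion can therefore need polynomially more data than completing each view separately, although the shared model is exactly correct. We also find a sharp threshold for a family of all-ones views, and show that the original bipartite guarantee does not hold as stated.

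## 1 Introduction

Relational data often consist of several matrices, or *views*, each relating two of $K$ entity types. In the joint low rank model, type $k$ has a factor $U_k$, and the view between types $k$ and $l$ is $U_kU_l^\top$. The pairs that carry a view form the *entity–relationship graph* $G$. Since a factor appears in many views, one expects joint completion to save samples.

Gunasekar et al. [1] study completion by minimizing an atomic norm. Their guarantee is nearly linear in the number of parameters. It assumes that $G$ is bipartite and imposes two incoherence conditions, one of them on an optimal dual solution. They remark that it is unclear whether bipartiteness is necessary. For a single matrix, the condition on the dual solution is known to be superfluous [2]. It is natural to ask what the estimator achieves on an arbitrary graph when only the factors are assumed incoherent.

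Our contributions are as follows.

(i) We define a graph parameter $\theta(G)$ and prove exact recovery from $O(\mu Rn(\theta+\log Kn))$ observations per view (Theorem 1).

(ii) We prove a matching lower bound **for every graph** (Theorem 2 and Corollary 1). When $\theta\gg\log n$, there are sampling rates at which separate completion is exact while the joint estimate has relative error at least $1-o(1)$.

(iii) We show that the leading constant in Theorem 1 is optimal, using an instance in which every view is the all-ones matrix (Theorem 3).

(iv) We give a rank two counterexample to Theorem 1 of [1], on the graph used in its experiments (Theorem 4).

Collective factorization goes back to Singh and Gordon [3], and its convex form to Bouchard et al. [4]. Alaya and Klopp [5] obtain noisy rates when all views share their rows, that is, when $G$ is a star. Lan et al. [6] study negative transfer caused by a misspecified shared model. Salakhutdinov and Srebro [7] showed that the trace norm can overfit under non-uniform sampling. Our lower bounds also exploit overfitting, but the sampling is uniform and the model is correct.

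For one matrix, the optimal rate $\mu Rn\log n$ was recently obtained by Hariri [8] and Yan et al. [9]. Our upper bound uses Gross's golfing scheme [10], Chen's row norms [2], and a Bernoulli version of the averaging and moment argument of [9]. Theorem 3 uses vector colourings of locally tree-like graphs in the manner of [11, 12], where the same constant 4 appears in the threshold for refuting colourability. The new ingredients are the link between dual certificates and $\theta$, and the matching instances.

## 2 Collective–Matrix Structure

### 2.1 Basic Notations

Let $G$ be a simple graph on $[K]$ with at least one edge, and write $k\sim l$ for adjacency. Each type has $n$ entities, and $N=Kn$. The letters $k,l$ index blocks of an $N\times N$ matrix, and $i,j,a,b$ index entries.

We use the block representation throughout. The space $\mathfrak X$ of collective matrices consists of the symmetric $N\times N$ matrices with $X_{kl}=0$ unless $k\sim l$. It carries the trace inner product, which is twice the inner product of [1].

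The spectral norm is $\|\cdot\|_2$, and $\|\cdot\|$ is the Euclidean norm of a vector. We write $\|W\|_{s,2}$ for the $\ell_s$ norm of the vector of Euclidean row norms, and $\|W\|_{s,s}$ for the entrywise $\ell_s$ norm. For a random variable $Z\ge0$, put $\mathbb E_sZ=(\mathbb EZ^s)^{1/s}$. The letter $C$ denotes absolute constants.

### 2.2 Primal Dual Representation

The atoms of [1] are the edge blocks of $uu^\top$ with $\|u\|=1$. Their gauge is

$$\|X\|_{\mathscr A}=\min\{\operatorname{tr}Z: Z\succeq0,\ Z_{kl}=X_{kl}\text{ for }k\sim l\}=\max\{\langle S,X\rangle:S\in\mathfrak X,\ S\preceq I\}.\tag{1}$$

Both programs are strictly feasible, so their values agree and are attained. The gauge is subadditive, but need not be symmetric. We call $S\in\mathfrak X$ *dual feasible* if $S\preceq I$.

### 2.3 The Local Lovász Number

For a graph $\Gamma$, let
$$\bar\vartheta(\Gamma)=\max\sum_{l\in V(\Gamma)}\langle w_0,w_l\rangle^2,$$
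where $w_0$ and the $w_l$ are unit vectors, and $w_l\perp w_{l'}$ for distinct nonadjacent vertices $l,l'$. This is the Lovász number of the complement of $\Gamma$ [13, Theorem 5]. It lies between the clique number $\omega(\Gamma)$ and the chromatic number $\chi(\Gamma)$.

**Definition 1.** Let $G_k$ be the subgraph induced on the neighbours of $k$. Set $\theta=\theta(G)=\max_k\bar\vartheta(G_k)$.

Thus $\omega(G)-1\le\theta\le\chi(G)-1$, and $\theta=1$ exactly when $G$ is triangle-free.

**Lemma 1.** *Let $S$ be dual feasible, and let $x$ be a unit vector supported on one type. Then each block of $Sx$ has norm at most $1$, and $\|Sx\|^2\le\theta$.*

*Proof.* Let $x$ be supported on type $k$, and write $I-S=B^\top B$. For $l\sim k$, choose a unit vector $y_l$ supported on type $l$ such that $y_l^\top Sx$ is the norm of block $l$ of $Sx$. The zero blocks of $S$ make $w_0=Bx$ and $w_l=By_l$ unit vectors, with $w_l\perp w_{l'}$ for distinct nonadjacent $l,l'$. Finally, $\langle w_0,w_l\rangle=-y_l^\top Sx$. ∎

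In the other direction, let $f_1,\dots,f_K$ be unit vectors that are orthogonal for distinct nonadjacent types. Let $Q_k\in\mathbb R^{n\times R}$ have orthonormal columns. Then

$$S_{kl}=-\langle f_k,f_l\rangle\,Q_kQ_l^\top\qquad(k\sim l)\tag{2}$$

is dual feasible. Indeed, $S=Q((I-P)\otimes I_R)Q^\top$, where $P\succeq0$ is the Gram matrix of the $f_k$ and $Q=\operatorname{diag}(Q_k)$.

## 3 Convex Collective–Matrix Completion

### 3.1 Assumptions

**Assumption 1 (Incoherent factors).** The ground truth has views $M_{kl}=U_kU_l^\top$ with $U_k\in\mathbb R^{n\times R}$. The orthogonal projector $\Pi_k$ onto the column space of $U_k$ has diagonal entries at most $\nu:=\mu R/n$, where $\mu\ge1$.

**Assumption 2 (Sampling).** Each entry of each view is observed independently with probability $p$.

We regard the observed set $\Omega$ as a graph on the $N$ entities. The operator $P_\Omega$ sets unobserved entries to zero.

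### 3.2 Atomic Norm Minimization

The estimator is

$$\hat M\in\operatorname*{argmin}_{X\in\mathfrak X}\ \|X\|_{\mathscr A}\quad\text{subject to}\quad P_\Omega X=P_\Omega M.\tag{3}$$

We say that it *recovers* $M$ if $M$ is the only minimizer, and that it *fails* if $M$ is not a minimizer. The optimal value is
$$\|M\|_\Omega:=\min\{\operatorname{tr}Z:Z\succeq0,\ Z_{ij}=M_{ij}\text{ on }\Omega\}.$$
This function is subadditive, and failure means $\|M\|_\Omega<\|M\|_{\mathscr A}$. Adding observations preserves recovery, and removing observations preserves failure.

## 4 Main Results

### 4.1 Consistency on Every Graph

**Theorem 1.** *For $\epsilon,\beta>0$ there is $C_{\epsilon,\beta}$ such that, on every graph and under Assumptions 1 and 2, program (3) recovers $M$ with probability at least $1-N^{-\beta}$ whenever*
$$p\ \ge\ \frac{\mu R}{n}\max\{(4+\epsilon)\,\theta,\ C_{\epsilon,\beta}\log N\}.$$

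### 4.2 Lower Bounds

**Theorem 2.** *For every $G$ and $\epsilon\in(0,1/2]$ there are $a_1,\dots,a_K>0$ with the following property. Let each $Q_k\in\mathbb R^{n\times R}$ have orthonormal columns, at most $m\le n$ nonzero rows, and squared row norms at most $\nu$. Put*
$$U_k=a_kQ_k,\qquad \rho=\frac{pm}{\theta R},\qquad\lambda=\theta^2\nu^2N.$$
*Each of the following holds with probability at least $1-21\lambda/\epsilon^2$.*

*(a) If $\rho\le1-\epsilon$, then (3) fails.*

*(b) If $\nu=R/m$ and $\nu\log N\le p\le\theta\nu$, then every minimizer satisfies*
$$\|\hat M-M\|_F\ge(1-C\rho^{1/4})\|M\|_F.$$

Every view in these instances has rank $R$ and condition number one.

Let $p^*(G)$ be the infimum of the rates at which each $M$ satisfying Assumption 1 is recovered with probability at least $1/2$.

**Corollary 1.** *Suppose that $n/(\mu R)$ is an integer and $n\ge200K^3\mu^2R^2$. Then for every $G$, with absolute implied constants,*
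$$p^*(G)\ \asymp\ \frac{\mu R}{n}\,\big(\theta(G)+\log N\big).$$

The views in Theorem 2 have different scales. The next result shows that the loss persists when the scales are equal. Let $\mathrm{Sp}_t$ consist of a clique of $t$ types, completely joined to an independent set of $t^2$ *outer* types. Its clique number and chromatic number are both $t+1$, so $\theta(\mathrm{Sp}_t)=t$.

**Theorem 3.** *Let every view on $\mathrm{Sp}_t$ be the all-ones matrix, so that $\mu=R=1$. Let $n\to\infty$ with $t/\log n\to\infty$ and $t=n^{o(1)}$, and fix $\epsilon\in(0,1)$. With probability tending to one, (3) recovers $M$ if $p\ge(4+\epsilon)t/n$, and fails if $p\le(4-\epsilon)t/n$.*

### 4.3 A Counterexample on a Bipartite Graph

The incoherence conditions of [1] differ from Assumption 1. Let $\mathbb M_k\in\mathbb R^{n\times m_k}$ be the concatenation of the views at type $k$. Let $T_0$ be the span of those $Y\in\mathfrak X$ for which every edge has an endpoint $k$ with
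$$\operatorname{rowSpan}\mathbb Y_k\subseteq\operatorname{rowSpan}\mathbb M_k\subseteq\mathbb R^{m_k}.$$
In our normalization, Assumption 2 of [1] reads as follows.

- **(I1)** Each unit coordinate vector of view $kl$ has a projection onto $T_0$ of squared norm at most $\mu_0R(1/m_k+1/m_l)$.
- **(I2)** Some dual optimizer $S$ for $M$ in (1) lies in $T_0$ and satisfies $(2S_{ij})^2\le\mu_1R/N^2$ for all $i,j$.

**Theorem 4.** *Let $G$ be the path with edges $12$, $13$, $24$, and let $n\ge2$. There is an $M$ of joint rank two satisfying (I1) and (I2) with $\mu_0=1$ and $\mu_1=32$, for which (3) fails whenever some entry in the first column of $M_{42}$ is unobserved.*

Uniform sampling with replacement is a case of the sampling scheme of [1], and it meets the balance condition (iii) of their Theorem 1. That theorem therefore asserts recovery of this instance from $O(n\log^2n)$ draws. By Theorem 4, the estimator fails with probability tending to one for any $o(n^2)$ draws.

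### 4.4 Discussion and Directions for Future Work

In the range of Corollary 1, the worst-case rate on $G$ has the same order as on a bipartite graph if and only if $\theta=O(\log N)$. This includes all triangle-free graphs. Bounded clique number is not enough. There are triangle-free graphs on $K$ vertices with $\bar\vartheta\asymp K^{1/3}$ [14], and adding a universal vertex gives a $K_4$-free graph with $\theta\asymp K^{1/3}$.

Separate nuclear norm completion succeeds at $p\asymp\nu\log N$ [8, 9]. So on no graph does (3) improve on this order in the worst case, although it can help on particular instances. On the complete graph it needs at least a constant times $K^3\mu Rn$ observations in total. Separate completion needs $O(K^2\mu Rn\log N)$.

Fixed positive weights on the types do not help. Minimizing $\sum_k\omega_k\operatorname{tr}Z_{kk}$ is program (3) for the factors $\sqrt{\omega_k}\,U_k$, and Assumption 1 is invariant under this rescaling.

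These lower bounds concern the convex estimator and are not information-theoretic. When $\theta\gg\log N$ and $\lambda\to0$, we locate $p^*/(\theta\nu)$ asymptotically in $[1,4]$. We leave open its exact value for a general graph, and the behaviour for smaller $n$.

## 5 Proofs

The appendices state the concentration inequalities (A1)–(A3) and prove Lemmas 3 and 4.

Put $\Pi=\operatorname{diag}(\Pi_k)$, $\Pi^\perp=I-\Pi$ and $P_TX=X-\Pi^\perp X\Pi^\perp$. Since $\Pi$ is block diagonal, $P_T$ is an orthogonal projection of $\mathfrak X$ onto a subspace $T$. In the coordinate basis of $\mathfrak X$, its diagonal entries are
$$1-(1-\Pi_{aa})(1-\Pi_{bb})\le2\nu.\tag{4}$$

Each $\Pi e_i$ is supported on one type and has squared norm at most $\nu$. By Lemma 1, every dual feasible $S$ with $S=\Pi S\Pi$ therefore satisfies
$$\|S\|_{\infty,\infty}\le\nu,\qquad\|S\|_{\infty,2}\le\sqrt{\theta\nu}.\tag{5}$$

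### 5.1 Optimality of $M$

Let $S$ be a dual optimizer for $M$. Since $M=\Pi M\Pi$, the matrix $\Pi S\Pi$ is also one. We may thus assume $S=\Pi S\Pi$.

**Lemma 2.** *Suppose that $P_\Omega$ is injective on $T$, and that some $Y=P_\Omega Y$ satisfies $P_TY=S$ and $\|\Pi^\perp Y\Pi^\perp\|_2<1$. Then (3) recovers $M$.*

*Proof.* For some $c>0$,
$$I-Y=(\Pi-S)+(\Pi^\perp-\Pi^\perp Y\Pi^\perp)\succeq c\,\Pi^\perp.$$
Let $X$ be feasible in (3), and let $Z$ attain $\|X\|_{\mathscr A}$. Then $\langle Y,Z\rangle=\langle Y,M\rangle=\langle S,M\rangle=\|M\|_{\mathscr A}$. Hence
$$\|X\|_{\mathscr A}-\|M\|_{\mathscr A}=\langle I-Y,Z\rangle\ge c\operatorname{tr}(\Pi^\perp Z).$$
If $X$ is a minimizer, this forces $\Pi^\perp Z=0$. Then $X-M\in T$, and injectivity gives $X=M$. ∎

### 5.2 Constructing the Dual Certificate

For a Bernoulli($q$) sample $\Omega'$, put $D_{\Omega'}W=q^{-1}P_{\Omega'}W-W$.

An *$r$-splitting* of $\Omega$ at rate $q\le p/r$ is a family of mutually independent Bernoulli($q$) samples $\Omega_1,\dots,\Omega_r$, coupled with $\Omega$ independently at each position so that all are contained in $\Omega$. Such a coupling exists because $1-(1-q)^r\le p$. Define
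$$V_0=S,\qquad V_j=-P_TD_{\Omega_j}V_{j-1},$$
$$H_r=\mathbb E[D_{\Omega_r}V_{r-1}\mid\Omega],\qquad W_r=-P_TH_r,\qquad W_0=S.$$

**Lemma 3.** *The matrix $H_r$ does not depend on the splitting or its rate, and $W_{r-1}+H_r$ is supported on $\Omega$.*

We may therefore estimate each $H_r$ with its own splitting, an idea taken from [9]. For $2\le s\le\infty$, define the norm
$$L_s(W)=(\theta\nu)^{-1/2}\|W\|_{s,2}+\nu^{1/s-1}\|W\|_{s,s}.$$
Under the hypothesis of Theorem 1 we have $1/N\le\nu\le1$. Thus $L_\infty\le N^{1/s}L_s$, and (5) gives $L_s(S)\le2N^{2/s}$.

**Lemma 4.** *For every $\delta>0$ there is $C_1$ such that the following holds. If $2\le s<\infty$, $W\in\mathfrak X$ is fixed, and $\Omega'$ has rate $q\ge C_1\nu s$, then $\mathbb E_sL_s(P_TD_{\Omega'}W)\le\delta L_s(W)$.*

*Proof of Theorem 1.* Define $\gamma>0$ by $1-4\gamma=2/\sqrt{4+\epsilon}$. We choose $\delta$ small in terms of $\gamma$, and then $C_1,A\ge1$ large in terms of $\delta,\gamma,\beta$. Set $J=\lceil A\log N\rceil$. For large $C_{\epsilon,\beta}$ we have $p\ge2C_1\nu J$.

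*The first term.* We have $H_1=D_\Omega S$. By (5), (A1) and Markov's inequality, with probability at least $1-N^{-\beta-2}$,
$$\|H_1\|_2\le N^{(\beta+4)/(2J)}\big(2\sqrt{\theta\nu/p}+C\nu\sqrt J/p\big)\le1-3\gamma.$$

*The later terms.* For $2\le r\le J$, take $q=p/r$ and $s=2J/r$. Then $q\ge C_1\nu s$ and $N^{1/s}\le e^{r/2}$. Iterating Lemma 4 gives
$$\mathbb E_sL_\infty(V_j)\le2e^{3r/2}\delta^j\qquad(j\le r).$$
Apply (A1) at moment $2J\ge s$, conditionally on $V_{r-1}$. With Jensen's inequality, this yields
$$\mathbb E_s\|H_r\|_2\le C\big(\sqrt{r\theta\nu/p}+r\nu\sqrt J/p\big)\,\mathbb E_sL_\infty(V_{r-1})\le Cre^{3r/2}\delta^{r-1}.$$
Similarly, $W_J=\mathbb E[V_J\mid\Omega]$ satisfies $\mathbb E_2L_\infty(W_J)\le2e^{3J/2}\delta^J$.

A nonnegative variable $Z$ exceeds $e^r\,\mathbb E_sZ$ with probability at most $e^{-rs}=e^{-2J}$. So outside an event of probability $Je^{-2J}$, for small $\delta$,
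$$\sum_{r=2}^J\|H_r\|_2\le C\sum_{r\ge2}re^{5r/2}\delta^{r-1}\le\gamma,\qquad L_\infty(W_J)\le2(e^{5/2}\delta)^J.$$

*The final correction.* By (4) and (A3), the operator $\mathcal P=P_TP_\Omega P_T$ is at least $p/2$ on $T$, except with probability $N^2e^{-p/(16\nu)}$. In particular, $P_\Omega$ is injective on $T$. Put
$$Y=\sum_{r=1}^J(W_{r-1}+H_r)+P_\Omega\mathcal P^{-1}W_J.$$
By Lemma 3, $Y$ is supported on $\Omega$, and telescoping gives $P_TY=S$. The last term has Frobenius norm
$$\langle W_J,\mathcal P^{-1}W_J\rangle^{1/2}\le\sqrt{2N\theta\nu/p}\;L_\infty(W_J)\le2(e^3\delta)^J\le\gamma.$$
Each $W_r$ lies in $T$, so $\|\Pi^\perp Y\Pi^\perp\|_2\le1-\gamma$, and Lemma 2 applies. For large $A$ and $C_1$, the three exceptional probabilities sum to at most $3N^{-\beta-2}\le N^{-\beta}$. ∎

### 5.3 Fitting the Observations Cheaply

The lower bounds rest on the following deterministic construction.

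**Lemma 5.** *Let $\Gamma$ be a graph with real values $X_{ij}$ on its edges, and let $\tau_{ij}$ count the triangles through the edge $ij$. Suppose that some set of $m$ vertices meets every edge with a nonzero value. Then some $Z\succeq0$ agrees with $X$ on all edges and satisfies*
$$\operatorname{tr}Z\le2\Big(m\sum_{ij\in\Gamma}(1+\tau_{ij})X_{ij}^2\Big)^{1/2}.$$

*Proof.* Assign each edge with a nonzero value to one endpoint $i$ in the given set. Let $I_i$ be the set of other endpoints of the edges assigned to $i$. For $\alpha>0$, put
$$z_i=\alpha e_i+\alpha^{-1}\sum_{j\in I_i}X_{ij}e_j,$$
$$Z_i=z_iz_i^\top+\alpha^{-2}\sum_{jj'\in\Gamma,\ j,j'\in I_i}(X_{ij}e_j-X_{ij'}e_{j'})(X_{ij}e_j-X_{ij'}e_{j'})^\top.$$
The last sum cancels $z_iz_i^\top$ on the edges inside $I_i$. So $Z_i$ equals $X$ on the edges assigned to $i$ and vanishes on all other edges. The sum $Z=\sum_iZ_i$ has trace at most $m\alpha^2+\alpha^{-2}\sum(1+\tau_{ij})X_{ij}^2$. Now optimize over $\alpha$. ∎

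*Proof of Theorem 2.* We may assume $\theta\nu\le1$, since otherwise $\lambda>1$.

*The instance.* Choose a type $h$ and vectors $w_0,w_l$ attaining $\bar\vartheta(G_h)=\theta$, with signs such that $c_l=\langle w_0,w_l\rangle\ge0$. Put $c_l=0$ for $l\not\sim h$. With $\kappa=\epsilon/(5K)$, set
$$a_h=1/\kappa,\qquad a_l=\kappa(c_l+\kappa^2)\quad(l\ne h).$$
Let $M^\star$ have views $M^\star_{hl}=c_lQ_hQ_l^\top$, and let its other views be zero. The views of $\Delta=M-M^\star$ have the form $d_{kl}Q_kQ_l^\top$ with $|d_{kl}|\le4\kappa^2$. A single view has atomic norm at most twice its nuclear norm. With $\eta=4\kappa^2K^2$, it follows that
$$\|\pm\Delta\|_{\mathscr A}\le\eta R,\qquad\|\Delta\|_F\le\eta\sqrt R.\tag{6}$$
Our choice of $\kappa$ gives $\eta<\epsilon/5$.

Apply (2) with $f_h=w_0$, with $f_l=-w_l$ for $l\sim h$, and with new orthonormal directions at the remaining types. This gives a dual feasible matrix $S=M^\star-F$, where $F$ is supported on the views between neighbours of $h$. Therefore
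$$\|M^\star\|_{\mathscr A}\ge\langle S,M^\star\rangle=\|M^\star\|_F^2=2\theta R.\tag{7}$$
The matrices $M^\star$ and $F$ have disjoint supports, so both inherit the bounds (5) from $S$.

*The cost of fitting.* In part (a), monotonicity lets us take $\rho=1-\epsilon$. In both parts we then have $1/(2n)\le p\le\theta\nu$. Sums over $\Omega$ below run over unordered pairs.

The sum $\sum_\Omega(M^\star_{ij})^2$ has mean $p\theta R$ and variance at most $\nu^2p\theta R$. By Chebyshev's inequality, it exceeds $(1+\epsilon/4)p\theta R$ with probability at most $16\lambda/\epsilon^2$.

The sum $\sum_\Omega\tau_{ij}(M^\star_{ij})^2$ has mean at most $p^2N\cdot p\theta R$. By Markov's inequality, it exceeds $\epsilon p\theta R/4$ with probability at most $4\lambda/\epsilon$.

Outside these two events, apply Lemma 5, using the nonzero rows of $Q_h$ as the vertex set. We obtain
$$\|M^\star\|_\Omega\le2\theta R\sqrt{(1+\epsilon/2)\rho}.\tag{8}$$

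*Part (a).* By (6)–(8),
$$\|M\|_\Omega\le2\theta R(1-\epsilon/4)+\eta R<2\theta R-\eta R\le\|M\|_{\mathscr A}.$$

*Part (b).* Put $X=\hat M-\Delta$, so that $P_\Omega X=P_\Omega M^\star$. Since $\rho\theta\ge\log N\ge1/2$, the bounds (6) and (8) give
$$\|X\|_{\mathscr A}\le\|M^\star\|_\Omega+2\eta R\le C\sqrt\rho\,\theta R.$$

Let $b=\rho^{1/4}\le1$. Let $B$ be the diagonal matrix equal to $1$ on type $h$ and to $b$ elsewhere. Then $bM^\star-b^2F=BSB\preceq I$. By (A1), except with probability $N^{-2}\le\lambda$,
$$\|D_\Omega F\|_2\le C\big(\sqrt{\theta\nu/p}+\nu\sqrt{\log N}/p\big)\le C\rho^{-1/2}.$$
Hence
$$Y:=bM^\star-b^2p^{-1}P_\Omega F=BSB-b^2D_\Omega F\preceq CI.$$
The matrix $X$ vanishes on the support of $P_\Omega F$, so (1) gives $b\langle M^\star,X\rangle=\langle Y,X\rangle\le C\|X\|_{\mathscr A}$. Thus $\langle M^\star,X\rangle\le C\rho^{1/4}\|M^\star\|_F^2$. By Cauchy–Schwarz,
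$$\|\hat M-M\|_F=\|X-M^\star\|_F\ge(1-C\rho^{1/4})\|M^\star\|_F.$$
Finally, (6) gives $\|M\|_F\le(1+\theta^{-1/2})\|M^\star\|_F$, and $\theta^{-1/2}\le\sqrt{2\rho}$. ∎

*Proof of Corollary 1.* Theorem 1 gives the upper bound.

For the lower bound, let the columns of each $Q_k$ be the normalized indicators of $R$ disjoint sets of size $1/\nu$. Then $m=n/\mu$ and $\lambda\le1/200$. Theorem 2(a) with $\epsilon=1/2$ gives $p^*\ge\theta\nu/2$.

For the logarithmic term we adapt the missed-row argument of [15]. Use the instance above, but let $c$ be the indicator of one neighbour of $h$, and take $\kappa$ so small that $2\eta R<\nu$. Then (6) still holds, and $\|M^\star\|_{\mathscr A}\ge2R$ because $M^\star\preceq I$.

At $p=\nu(\log m)/4\le1/2$, the support of a given nonzero row of the single view of $M^\star$ is missed with probability $(1-p)^{1/\nu}\ge m^{-1/2}$. The rows are sampled independently, so some support is missed with probability at least $1-e^{-\sqrt m}>1/2$. Setting that row to zero lowers one singular value from $1$ to $\sqrt{1-\nu}$. Hence $\|M^\star\|_\Omega\le2R-\nu$, and (3) fails by (6).

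Since $m\ge\sqrt n$ and $N\le n^{4/3}$, we have $\log m\asymp\log N$. ∎

### 5.4 The Sharp Threshold

*Proof of Theorem 3.* Recovery follows from Theorem 1. For failure, we may take $p=(4-\epsilon)t/n$.

*The value to beat.* In (2), take $Q_k=\mathbf 1/\sqrt n$ and orthonormal vectors $f_k$ on the outer types. Give each clique type the unit vector $-t^{-1}\sum_{\text{outer}}f_k$. All $K$ vectors sum to zero, so
$$\|M\|_{\mathscr A}\ge\langle S,M\rangle=n\Big(K-\Big\|\sum_kf_k\Big\|^2\Big)=N.$$

*Reduction.* Let $\Gamma$ be the subgraph of $\Omega$ on the $N'=tn$ clique entities. We will construct $Z'\succeq0$, supported on these entities, that equals $-1$ on the edges of $\Gamma$ and has $\operatorname{tr}Z'\le\gamma t^2n$ for a constant $\gamma<1$.

This suffices. Fix $\alpha\in(1,1/\gamma)$. Let $z$ equal $\alpha^{1/2}$ on clique entities and $\alpha^{-1/2}$ on outer entities. Then $zz^\top+(\alpha-1)Z'$ fits every observation. For large $t$, its trace is at most
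$$N+(\alpha-1)t^2n\,(\gamma+1/t-1/\alpha)<N.$$

*Local structure.* Fix an integer $\ell$ and a constant $\gamma$ with $(1+1/\ell)\sqrt{1-\epsilon/4}<\gamma<1$. With probability tending to one, two properties hold.

- All degrees of $\Gamma$ are $(4-\epsilon+o(1))t^2$, by the Chernoff bound.
- There are at most $\sqrt n$ cycles of length at most $2\ell+1$, since their expected number is $n^{o(1)}$.

Let $d$ be the maximum degree. Call a vertex *good* if its ball of radius $\ell$ induces a tree. Any other vertex lies within distance $\ell$ of one of these short cycles, so all but $o(N')$ vertices are good.

*Construction.* For a good vertex $v$, let $y_v(i)=(-d^{-1/2})^{\operatorname{dist}(v,i)}$ on its ball, and $y_v(i)=0$ elsewhere. Put
$$Z_0=\frac{\sqrt d}{2\ell}\sum_{v\text{ good}}y_vy_v^\top.$$
A sphere of radius $r$ has at most $d^r$ vertices, so $\operatorname{tr}Z_0\le\frac{\ell+1}{2\ell}\sqrt d\,N'$.

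Fix an edge $ij$. A nonzero product $y_v(i)y_v(j)$ equals $-d^{-r-1/2}$, where $r<\ell$ is the distance from $v$ to the nearer endpoint. For each $r$ there are at most $2d^r$ such vertices $v$. Hence $\zeta_{ij}:=1+(Z_0)_{ij}$ lies in $[0,1]$.

Around a good vertex there are $(1-o(1))d^{r+1}$ edges between levels $r$ and $r+1$. Summing over good vertices gives
$$-\sum_{ij\in\Gamma}(Z_0)_{ij}\ge(1-o(1))\,dN'/2.$$
Since $\Gamma$ has at most $dN'/2$ edges, $\sum\zeta_{ij}=o(dN')$. Also $\sum\tau_{ij}\le3\sqrt n$. Lemma 5 now supplies $Z_1\succeq0$ with edge values $-\zeta_{ij}$ and trace $o(\sqrt d\,N')$. The matrix $Z'=Z_0+Z_1$ has the required properties. ∎

### 5.5 The Counterexample

*Proof of Theorem 4.* Let $g=e_1-\mathbf 1/n$, and choose $c\in(0,1)$ so that $v=(g,c\mathbf 1)\in\mathbb R^{2n}$ has $\|v\|^2=n$. Take
$$U_1=[\mathbf 1,0],\qquad U_2=[g,\mathbf 1],\qquad U_3=[c\mathbf 1,0],\qquad U_4=[0,\mathbf 1].$$
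Then $[M_{12},M_{13}]=\mathbf 1v^\top$ and $M_{42}=\mathbf 1\mathbf 1^\top$. The joint rank is two because $\mathbb M_2$ has rank two.

*Condition (I1).* Consider a generator $Y$ of $T_0$. Its row span condition holds either at type 1, or at both types 2 and 3. So $[Y_{12},Y_{13}]$ has the form $xv^\top$ or $\mathbf 1y^\top$. Likewise, $Y_{42}$ has the form $x\mathbf 1^\top$ or $\mathbf 1y^\top$.

Thus $T_0$ lies in the direct sum of the rank one tangent spaces at $\mathbf 1v^\top$ and $\mathbf 1\mathbf 1^\top$. Since $|v_j|\le1$, every coordinate vector has squared projection at most $2/n$. As $m_k\le2n$, condition (I1) holds with $\mu_0=1$.

*Condition (I2).* Since $g\perp\mathbf 1$, the nonzero eigenvalues of $M$ are $n,n,-n,-n$. So $S=M/n$ is dual feasible. It is optimal because $\langle S,M\rangle=4n=\sum_k\|U_k\|_F^2$. It lies in $T_0$, and $(2S_{ij})^2\le4/n^2=32R/N^2$.

*Failure.* Suppose that entry $(i,1)$ of $M_{42}$ is unobserved. All rows of $U_2$ other than the first equal $u=(-1/n,1)$. Replace row $i$ of $U_4$, which is $(0,1)$, by $u/\|u\|^2$. This changes only the unobserved entry, and it strictly lowers $\sum_k\|U_k\|_F^2$. Hence $\|M\|_\Omega<4n=\|M\|_{\mathscr A}$. ∎

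The step of [1] that breaks is the subdifferential formula in the proof of its Lemma 4. The collective matrix $W$ whose only nonzero view is $W_{42}=gg^\top$ is orthogonal to $T_0$. Yet $S+\alpha W$ is not dual feasible for any $\alpha\ne0$: it strictly lengthens the vector $v$ placed on types 2 and 3, and its spectrum is symmetric.

## Appendix A. Concentration Inequalities

**(A1)** This follows from the Schatten moment bound for bounded entries in [16, Section 4]. Let $X$ be a symmetric $N\times N$ matrix with independent centred entries on and above the diagonal. Suppose that $\sum_j\mathbb EX_{ij}^2\le\sigma^2$ for all $i$, and that $|X_{ij}|\le\sigma_*$. Then for every integer $r\ge1$,
$$\mathbb E_{2r}\|X\|_2\le N^{1/r}(2\sigma+C\sqrt r\,\sigma_*).$$
For $X=D_{\Omega'}W$ at rate $q$, one may take $\sigma=\|W\|_{\infty,2}/\sqrt q$ and $\sigma_*=\|W\|_{\infty,\infty}/q$.

**(A2)** Rosenthal's inequality [17]. For independent centred random vectors $x_e$ in a Euclidean space and $s\ge2$,
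$$\mathbb E_s\Big\|\sum x_e\Big\|\le C\sqrt s\Big(\sum\mathbb E\|x_e\|^2\Big)^{1/2}+Cs\Big(\sum\mathbb E\|x_e\|^s\Big)^{1/s}.$$

**(A3)** The matrix Chernoff bound [18]. Consider independent positive semidefinite operators in dimension $d$, each of norm at most $B$, whose means sum to $pI$. Their sum is at least $(p/2)I$, except with probability at most $de^{-p/(8B)}$.

## Appendix B. Proof of Lemma 3

For a position $e$, let $\xi_{j,e}=q^{-1}\mathbb 1_{e\in\Omega_j}-1$ and $\xi_e=p^{-1}\mathbb 1_{e\in\Omega}-1$. For nonempty $I\subseteq[r]$, the product $\prod_{j\in I}\xi_{j,e}$ has mean zero, and it equals $(-1)^{|I|}$ when $e\notin\Omega$. Its conditional expectation given $\Omega$ depends only on whether $e\in\Omega$. These facts force
$$\mathbb E\Big[\prod_{j\in I}\xi_{j,e}\,\Big|\,\Omega\Big]=(-1)^{|I|-1}\xi_e.$$

Each entry of $D_{\Omega_r}V_{r-1}$ is a fixed linear combination of monomials $\xi_{1,e_1}\cdots\xi_{r,e_r}$. Their conditional expectations factor over distinct positions, so they do not depend on the splitting.

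The first $r-1$ sets of an $r$-splitting form an $(r-1)$-splitting. Hence $\mathbb E[V_{r-1}\mid\Omega]=W_{r-1}$, and
$$W_{r-1}+H_r=\mathbb E[q^{-1}P_{\Omega_r}V_{r-1}\mid\Omega].$$
This matrix is supported on $\Omega$. ∎

## Appendix C. Proof of Lemma 4

Write $H=D_{\Omega'}W$. Then $H_{ab}=\xi_{ab}W_{ab}$, where the multipliers for $a<b$ are independent and centred, with $\mathbb E\xi^2\le1/q$ and $\mathbb E|\xi|^s\le q^{1-s}$.

Consider any family $x_f=\sum_{a<b}H_{ab}v_{f,ab}$ with fixed vectors $v_{f,ab}$. By (A2) and Minkowski's inequality,
$$\Big(\mathbb E\sum_f\|x_f\|^s\Big)^{1/s}\le C\big(\sqrt{s/q}\,A+s\,q^{1/s-1}B\big),$$
where
$$A^s=\sum_f\Big(\sum_{a<b}W_{ab}^2\|v_{f,ab}\|^2\Big)^{s/2},\qquad B^s=\sum_f\sum_{a<b}|W_{ab}|^s\|v_{f,ab}\|^s.$$
We apply this to three families. We use Schur's test: a nonnegative matrix with row and column sums at most $c$ has norm at most $c$ on $\ell_{s/2}$.

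(i) Take $x_i=\Pi He_i=\sum_aH_{ai}\Pi e_a$. Since $\|\Pi e_a\|^2\le\nu$, we have $A\le\sqrt\nu\,\|W\|_{s,2}$ and $B\le\sqrt\nu\,\|W\|_{s,s}$.

(ii) Take $x_i=H\Pi e_i$, so that $v_{i,ab}=\Pi_{bi}e_a+\Pi_{ai}e_b$. The inner sum in $A^s$ is $\sum_b\Pi_{bi}^2\|We_b\|^2$, and Schur's test gives $A\le\sqrt\nu\,\|W\|_{s,2}$. Also $\|v_{i,ab}\|^2\le\nu$ and $\sum_i\|v_{i,ab}\|^2\le2\nu$, so $B\le\sqrt\nu\,\|W\|_{s,s}$.

(iii) Take $x_f$ to be the entries of $P_TH$. By (4), the matrix of the projection $P_T$ has entries of absolute value at most $2\nu$, and its squared entries have row and column sums at most $2\nu$. Hence $A\le\sqrt{2\nu}\,\|W\|_{s,s}$ and $B\le(2\nu)^{1-1/s}\|W\|_{s,s}$.

Since $P_TH=\Pi H+\Pi^\perp H\Pi$, cases (i) and (ii) control $\|P_TH\|_{s,2}$, and case (iii) controls $\|P_TH\|_{s,s}$. Using $\theta\ge1$, we obtain
$$\mathbb E_sL_s(P_TH)\le C\big(\sqrt{s\nu/q}+s(\nu/q)^{1-1/s}\big)L_s(W).$$
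If $q\ge C_1\nu s$ with $C_1\ge1$, the expression in parentheses is at most $(1+s^{1/s})C_1^{-1/2}\le3C_1^{-1/2}$. Taking $C_1$ large proves the lemma. ∎
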